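# Generalized Reed–Solomon Codes: The Only Scalar Linear Codes That Achieve the Asymptotic PIR Capacity With $2\le t<n-k$ Colluding Nodes

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine which $[n,k]$ scalar linear storage codes allow private information retrieval against $t\ge2$ colluding nodes at the optimal rate $1-(k+t-1)/n$ as the number of files tends to infinity. For $t<n-k$ they are exactly the generalized Reed–Solomon codes, and for $t=n-k$ they are exactly the maximum distance separable codes. The converse covers all single-round protocols, linear or not, and gives an explicit gap that is independent of the field. We also determine the asymptotic capacity under collusion of Tamo–Barg codes whose locality divides the dimension.

## I. Introduction

In private information retrieval (PIR), introduced by Chor *et al.* [1], a user downloads one of several files from a set of nodes and keeps the index of that file secret. The PIR rate is the file size divided by the download, and the capacity is the supremum of the achievable rates. For noncolluding nodes, the capacity was found by Sun and Jafar [2] for replicated data, and by Banawan and Ulukus [3] for data stored with an $[n,k]$ maximum distance separable (MDS) code. The latter capacity tends to $1-k/n$ as the number of files grows.

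The code of a distributed storage system (DSS) is usually chosen for reasons other than privacy, so it matters which codes reach this value. Kumar, Lin, Rosnes, and Graell i Amat showed that a class of distance-optimal local reconstruction codes (LRCs) does [4], and so do cyclic codes and Reed–Muller codes [5]. Their sufficient condition depends only on the information sets of the code. Without collusion, optimal retrieval is therefore compatible with local repair and with small fields.

The same question arises when any $t$ nodes may collude. The capacity for replicated data was derived in [6]. For storage with a generalized Reed–Solomon (GRS) code, the star product protocol of Freij-Hollanti *et al.* [7] has rate $1-(k+t-1)/n$. The capacity conjectured in [7] for finitely many files was disproved in [8], but this rate remained the conjectured asymptotic capacity of MDS-coded storage [9]. Matching converses were given in [10], [11] for restricted families of linear protocols. The protocol of [12] handles general MDS codes, at a lower asymptotic rate when $k,t\ge2$. Protocols for non-MDS codes, including LRCs, appear in [5], [13]. LRCs are also treated in [14], in a model where each server holds a whole local group.

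The closest earlier result on which codes are optimal is algebraic. Mirandola and Zémor [15, Thm. 4.2] considered two MDS codes of dimensions $k,t\ge2$ whose componentwise product has dimension $k+t-1\le n-2$, and proved that both are GRS codes. This explains the role of GRS codes in the star product protocol. It does not exclude that other codes reach the same rate with other protocols.

In this paper, we show that they cannot. For $2\le t<n-k$, a scalar linear storage code has asymptotic capacity $1-(k+t-1)/n$ if and only if it is a GRS code. For $t=n-k$, this holds if and only if it is MDS. We allow all single-round protocols, with nonlinear responses, unequal downloads, any file size, and vanishing error. The conjectured upper bound is obtained in the first part of the proof, and our subject is the case of equality. In particular, the LRCs of [4] with locality smaller than $k$ stop being optimal as soon as two nodes collude. For Tamo–Barg codes [16] whose locality divides $k$, we compute the loss exactly.

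The converse uses the chain rule over the files, as in [2], [3]. Its main step applies one set of queries to two coupled copies of the database, in the spirit of the copy technique of Zhang and Yeung [17]. If the rate is close to optimal and a certain determinant is nonzero, the coupling shows that $t$ nodes can reproduce the response of another node. This is incompatible with retrieval at that rate. The determinant is the one in the Cauchy matrix description of GRS codes by Roth and Seroussi [18].

## II. Definitions and Preliminaries

We write $\mathbb N_a=\{1,\ldots,a\}$, and $\mathcal S^{\mathsf c}$ for the complement of $\mathcal S$ in $\mathbb N_n$. Throughout, $\mathcal C$ is an $[n,k]$ linear code over $\mathrm{GF}(q)$ with $k\ge1$, minimum distance $d_{\mathsf{min}}$, and generator matrix $\mathbf G=(\mathbf g_1|\cdots|\mathbf g_n)$. It is *scalar*, meaning that each coordinate is one field element. An *information set* is a set of $k$ coordinates whose columns are linearly independent. Entropies are in $q$-ary units.

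The DSS stores $f$ independent, uniformly distributed files $\mathbf X^{(1)},\ldots,\mathbf X^{(f)}\in\mathrm{GF}(q)^{\beta\times k}$, whose rows are called stripes. Stacking the files gives an $f\beta\times k$ matrix $\mathbf X$, and node $j$ stores $\mathbf X\mathbf g_j$.

### A. Capacity-Achieving Codes

The requested index $\theta$ is uniform on $\mathbb N_f$. The user draws queries $Q=(Q_1,\ldots,Q_n)$ from finite sets, with $(\theta,Q)$ independent of $\mathbf X$. Node $j$ returns
$$A_j=\varphi_j(Q_j,\mathbf X\mathbf g_j),$$
where $\varphi_j$ is an arbitrary function. If $\mathbf g_j=\mathbf 0$, we take $\varphi_j$ to be constant in its second argument. We write $A=(A_1,\ldots,A_n)$.

The protocol is *$t$-private* if $Q_{\mathcal T}$ is independent of $\theta$ whenever $|\mathcal T|\le t$. Its rate and its error are
$$\frac{\beta k}{\sum_jH(A_j\mid Q_j)}\qquad\text{and}\qquad\frac{H(\mathbf X^{(\theta)}\mid\theta,Q,A)}{\beta k}.$$

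**Definition 1.** The capacity $\mathsf C_f(\mathcal C,t)$ is the supremum of the limiting rates of sequences of $t$-private protocols for $f$ files whose error tends to zero, with $\beta$ arbitrary. The *asymptotic capacity* is $\mathsf C_\infty(\mathcal C,t)=\limsup_{f\to\infty}\mathsf C_f(\mathcal C,t)$. For $t\le n-k$, put
$$K=k+t-1.$$
We call $\mathcal C$ *capacity-achieving* if $\mathsf C_\infty(\mathcal C,t)=1-K/n$.

Call a code *balanced* if some nonempty list of its information sets covers all coordinates equally often. MDS codes are balanced, and the regular erasure matrix constructed in [4] shows that the LRCs considered there are balanced. The next theorem is a form of the star product protocol [5], [7], [13]. We include its short proof.

**Theorem 1.** Let $\bar{\mathcal C}$ and $\tilde{\mathcal C}$ be linear codes of length $n$ over a finite extension of $\mathrm{GF}(q)$. Suppose that

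1. any $t$ columns of a generator matrix of $\bar{\mathcal C}$ are linearly independent,
2. $\tilde{\mathcal C}$ has dimension $\tilde k<n$ and contains all componentwise products of a word of $\mathcal C$ and a word of $\bar{\mathcal C}$, and
3. $\mathcal C$ and $\tilde{\mathcal C}$ are balanced.

Then $\mathsf C_f(\mathcal C,t)\ge1-\tilde k/n$ for every $f$.

*Proof:* By grouping stripes, we may work over the extension field. Repeating the two lists gives information sets $\mathcal I_1,\ldots,\mathcal I_\beta$ of $\mathcal C$ and $\tilde{\mathcal I}_1,\ldots,\tilde{\mathcal I}_\sigma$ of $\tilde{\mathcal C}$ with $\beta k=\sigma(n-\tilde k)$. For each node $j$, the sets $\{i:j\in\mathcal I_i\}$ and $\{s:j\notin\tilde{\mathcal I}_s\}$ both have size $\beta k/n$. Fix a bijection between them.

The query consists of $\sigma$ subqueries. For subquery $s$, the user draws an independent uniform word of $\bar{\mathcal C}$ for each of the $f\beta$ stripes, and sends node $j$ the vector of their $j$-th entries. If $j\notin\tilde{\mathcal I}_s$, the user first adds $1$ at the stripe of the requested file that is matched with $s$. The node returns the inner product of this vector with its stored column.

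Any $t$ nodes receive independent uniform vectors, whatever the value of $\theta$. The responses to subquery $s$ form a word of $\tilde{\mathcal C}$ plus requested symbols located outside $\tilde{\mathcal I}_s$, so these symbols can be decoded. The user thus learns the encoding of stripe $i$ on $\mathcal I_i$ for every $i$, after downloading $\sigma n$ symbols. ∎

### B. Reed–Solomon Codes and Local Reconstruction Codes

**Definition 2.** Let $k\ge2$. A *normal rational curve* is the image of the projective line over $\mathrm{GF}(q)$ under a basis of the binary forms of degree $k-1$. The code $\mathcal C$ is a *GRS code* if the columns of $\mathbf G$ represent distinct points of such a curve. For $k=1$, a GRS code is a code generated by a word of weight $n$.

This is the usual family, with the evaluation point $\infty$ allowed. Every GRS code is MDS, and every MDS code with $k\le2$ is a GRS code.

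**Definition 3.** Let $r\mid k$, $L=k/r$, and $\delta\ge2$, and suppose that $n_{\mathsf c}=r+\delta-1$ divides $n$. We call $\mathcal C$ a *distance-optimal $(r,\delta)$ all-symbol locality code* if

1. its coordinates are partitioned into groups of size $n_{\mathsf c}$,
2. its restriction to each group has minimum distance at least $\delta$, and
3. $d_{\mathsf{min}}=n-k+1-(L-1)(\delta-1)$.

The *Tamo–Barg codes* [16] are examples. Their coordinates are distinct field elements, and they use a polynomial $g$ of degree $n_{\mathsf c}$ that is constant on each group. The code is spanned by the evaluations of $x^ag(x)^b$ for $0\le a<r$ and $0\le b<L$.

## III. Capacity-Achieving Codes Are GRS Codes When $2\le t<n-k$

The following theorem is our main result.

**Theorem 2.** Let $\mathcal C$ be an $[n,k]$ scalar linear code over any finite field, and let $2\le t\le n-k$. If $\mathcal C$ is a GRS code, or if $t=n-k$ and $\mathcal C$ is MDS, then
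$$\mathsf C_\infty(\mathcal C,t)=1-\frac{k+t-1}{n}.$$
In every other case,
$$\mathsf C_\infty(\mathcal C,t)\le\Bigl(1-\frac{k+t-1}{n}\Bigr)\Bigl(1+\frac{t-1}{(2k+1)n^2}\Bigr)^{-1}.\tag{1}$$

*Proof:* See Section IV. ∎

For fixed $k$ and $t$, the order $n^{-2}$ of the gap in (1) cannot be improved. To see this, append a column to an $[n-1,k]$ GRS code so that the result is not a GRS code. A protocol that ignores the new node has rate $1-K/(n-1)$, which is only $K/(n(n-1))$ below the optimum.

Theorem 2 has two immediate consequences. First, for $k\ge2$ and $2\le t<n-k$, a capacity-achieving code exists if and only if $q\ge n-1$, even though protocols may compute in extension fields. Second, the LRCs in [4] with $r<k$ and $\delta\ge2$ are not MDS, so they are not capacity-achieving for any $2\le t\le n-k$. For all-symbol locality, the smallest possible loss is given by the next theorem whenever a Tamo–Barg code exists.

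**Theorem 3.** Let $\mathcal C$ be as in Definition 3, let $t\ge1$, and suppose that
$$K'=k+t-1+\Bigl(\frac kr-1\Bigr)\bigl(\min\{t,\delta\}-1\bigr)<n.$$
Then $\mathsf C_\infty(\mathcal C,t)\le1-K'/n$, with equality for Tamo–Barg codes.

*Proof:* See Section V. ∎

The loss $(K'-K)/n$ is zero for $t=1$, in agreement with [4]. It grows linearly in $t$ up to $t=\delta$ and is constant afterwards.

The following example shows that, under collusion, the information sets of a code do not decide whether it is capacity-achieving.

**Example 1.** Let $t=2$, and let $\mathcal C_z$ be the $[6,3]$ code over $\mathrm{GF}(7)$ generated by $(\mathbf I_3|\mathbf P_z)$, where
$$\mathbf P_z=\begin{pmatrix}1&1&1\\1&2&3\\1&3&z\end{pmatrix}.$$
Both $\mathcal C_2$ and $\mathcal C_4$ are MDS. Such a code is a GRS code exactly when the entrywise inverse of $\mathbf P_z$ is singular (see the proof of Lemma 5). The determinant of that matrix is $0$ for $z=2$ and $1$ for $z=4$. Hence
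$$\mathsf C_\infty(\mathcal C_2,2)=\frac13,\qquad\mathsf C_\infty(\mathcal C_4,2)\le\frac{84}{253}<\frac13.$$

## IV. Proof of Theorem 2

Achievability follows from Theorem 1. If $\mathcal C$ is a GRS code, let $\bar{\mathcal C}$ be a GRS code of dimension $t$ with the same evaluation points. For $k=1$, choose any distinct points in an extension field. The products then lie in a GRS code $\tilde{\mathcal C}$ of dimension $K$. If $\mathcal C$ is MDS and $t=n-k$, let $\bar{\mathcal C}=\mathcal C^\perp$, and let $\tilde{\mathcal C}$ consist of all words whose entries sum to zero.

For the converse, we may assume that $\mathsf C_\infty(\mathcal C,t)>0$. Fix a sequence of $t$-private protocols with $f\to\infty$, error tending to zero, and rate tending to $\mathsf C_\infty(\mathcal C,t)$. After passing to a subsequence, each $H(A_j\mid Q_j)/\beta$ converges to a finite limit $D_j$. With $D(\mathcal S)=\sum_{j\in\mathcal S}D_j$, we have
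$$\mathsf C_\infty(\mathcal C,t)=k/D(\mathbb N_n).\tag{2}$$
We write $a\lesssim b$ if $\limsup(a-b)\le0$ along this sequence, and $a\approx b$ if $a-b\to0$.

We first show that, in a nearly optimal protocol, any $K+1$ responses reveal a definite amount of information about the requested file. We then show that, for the codes covered by (1), some $K+1$ responses reveal very little.

### A. Running the Protocol on Test Arrays

This subsection is valid for all $t\ge1$.

A *test array* is a uniformly distributed matrix $\mathbf W$ with $f\beta$ rows and a fixed number of columns, independent of $(\theta,Q)$. We denote its $b$-th column by $\mathbf W_b$, the remaining columns by $\mathbf W_{-b}$, and its $m$-th block of $\beta$ rows by $\mathbf W^{(m)}$. A star denotes the requested block, as in $\mathbf W^\star=\mathbf W^{(\theta)}$. Define
$$\mathsf H(\,\cdot\mid\cdot\,)=\frac1\beta H\bigl(\,\cdot\mid\cdot\,,\theta,Q,\mathbf W^{(1)},\ldots,\mathbf W^{(\theta-1)}\bigr),$$
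and let $\mathsf I$ be the corresponding mutual information. Under this conditioning, the columns of $\mathbf W$ are independent and $\mathsf H(\mathbf W_b^\star)=1$.

If $\mathbf M$ has full column rank, then $\mathbf W\mathbf M$ is again a test array. Entropies of functions of $(\theta,Q,\mathbf W\mathbf M)$ have the same value whichever of the two arrays is used to define $\mathsf H$. Indeed, completing $\mathbf M$ to an invertible matrix only adds columns that are independent of $(\theta,Q,\mathbf W\mathbf M)$. We may therefore append independent columns to a test array and make invertible changes of columns. In particular, the database $\mathbf X$ is a test array, and we may choose the generator matrix of $\mathcal C$ freely.

A *probe at node $j$* is a variable $\varphi_j(Q_j,\mathbf W\mathbf v)$ with a fixed vector $\mathbf v$. The true responses are probes of $\mathbf X$. In a list of probes, node $j$ *sees* column $b$ if the list contains a probe at $j$ with $v_b\ne0$. A list may contain several probes at the same node. All lists below are fixed along the sequence of protocols.

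**Lemma 1.** Let $\mathbf W=(\mathbf U|\mathbf Z)$ be a test array and $R$ a finite list of probes. Then
$$\mathsf I(\mathbf U^\star;R\mid\mathbf Z)\le\sum_b\mathsf I(\mathbf W_b^\star;R\mid\mathbf W_{-b}),\tag{3}$$
where $b$ runs over the columns of $\mathbf U$. If each column of $\mathbf U$ is seen by at most $t$ nodes, then $\mathsf I(\mathbf U^\star;R\mid\mathbf Z)\approx0$.

*Proof:* Expand the left side of (3) by the chain rule over the columns of $\mathbf U$. The conditioning in term $b$ is determined by $\mathbf W_{-b}$, so this term is at most
$$\mathsf I(\mathbf W_b^\star;R,\mathbf W_{-b})=\mathsf I(\mathbf W_b^\star;R\mid\mathbf W_{-b}).$$

Now fix $b$, and let $\mathcal T$ be the set of nodes that see column $b$. Probes at other nodes are determined by $Q$ and $\mathbf W_{-b}$, and can be dropped. For a fixed value $\omega$ of $Q_{\mathcal T}$, let $R_\omega$ be the list of remaining probes, and put
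$$\iota_m(\omega)=I\bigl(\mathbf W_b^{(m)};R_\omega\mid\mathbf W_b^{(1)},\ldots,\mathbf W_b^{(m-1)},\mathbf W_{-b}\bigr).$$
The chain rule gives $\sum_m\iota_m(\omega)\le H(R_\omega)$. If $|\mathcal T|\le t$, then $Q_{\mathcal T}$ is independent of $\theta$. Moreover, a probe at node $j$ has entropy at most $H(A_j\mid Q_j)$ given $Q_j$, since its input is uniform or zero. With $|R|$ denoting the number of probes, we obtain
$$\mathsf I(\mathbf W_b^\star;R\mid\mathbf W_{-b})=\frac1{\beta f}\sum_{m=1}^f\mathbb E\,\iota_m(Q_{\mathcal T})\le\frac{|R|}{\beta f}\max_jH(A_j\mid Q_j)\to0.$$
This proves the second claim. ∎

The set of $t$ nodes in Lemma 1 may differ from column to column. We use this freedom repeatedly.

**Lemma 2.** Let $\mathcal S\subseteq\mathbb N_n$. Suppose that $s$ linearly independent codewords each have at most $t$ nonzero entries in $\mathcal S$, and let $\mathcal J$ be the union of their supports. Then $D(\mathcal J\setminus\mathcal S)\ge s$. If $s=k$, then also
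$$\mathsf H(A\mid A_{\mathcal S},\mathbf X^\star)\lesssim D(\mathcal S^{\mathsf c})-k.$$

*Proof:* Take these codewords as the first $s$ rows of $\mathbf G$, and write $\mathbf X=(\mathbf U|\mathbf Z)$ accordingly. Since the error vanishes, $\mathsf I(\mathbf U^\star;A\mid\mathbf Z)\approx s$. Lemma 1 gives $\mathsf I(\mathbf U^\star;A_{\mathcal S}\mid\mathbf Z)\approx0$. Subtracting,
$$s\approx\mathsf H(A\mid A_{\mathcal S},\mathbf Z)-\mathsf H(A\mid A_{\mathcal S},\mathbf Z,\mathbf U^\star).$$
The responses outside $\mathcal J$ are determined by $Q$ and $\mathbf Z$, so $\mathsf H(A\mid A_{\mathcal S},\mathbf Z)\lesssim D(\mathcal J\setminus\mathcal S)$. Both claims follow. ∎

Taking $s=1$ and $\mathcal S=\mathbb N_n$ shows that positive capacity requires $d_{\mathsf{min}}\ge t+1$.

### B. Nearly Optimal Protocols

From now on, $2\le t\le n-k$. Put
$$u=\frac{k}{n-K},\qquad\Delta=D(\mathbb N_n)-nu,\qquad\eta=\frac{n\Delta}{t-1}.$$
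A protocol of rate $1-K/n$ with equal downloads takes $u$ from each node. Thus $\Delta$ is the excess download.

**Lemma 3.** We have $\Delta\ge0$, and $D(\mathcal S)\le|\mathcal S|u+\eta$ for every $\mathcal S\subseteq\mathbb N_n$.

*Proof:* Order the nodes so that $D_1\ge\cdots\ge D_n$. Put $\mathbf G$ in reduced row echelon form, with pivots $i_1<\cdots<i_k$. Let $\mathcal L$ consist of the first $t-1$ nonpivot coordinates, and let $\mathcal N$ consist of the other $n-K$ nonpivot coordinates. Every row has at most $t$ nonzero entries outside $\mathcal N$. Lemma 2, applied to rows $a,\ldots,k$, gives
$$D(\mathcal N_a)\ge k-a+1,\qquad\text{where }\mathcal N_a=\{j\in\mathcal N:j>i_a\}.$$
The sets $\mathcal N_a$ are nested. Proceeding in the order $a=k,\ldots,1$, we can therefore choose numbers $x_{aj}\ge0$, supported on $j\in\mathcal N_a$, such that
$$\sum_jx_{aj}=1\qquad\text{and}\qquad x_j:=\sum_ax_{aj}\le D_j.$$
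Since $\sum_{j\in\mathcal N}x_j=k=(n-K)u$, we have $\max_jx_j=u+y$ for some $y\ge0$. Define
$$D'_j=x_j\ \ (j\in\mathcal N),\qquad D'_{i_a}=\sum_jx_{aj}x_j,\qquad D'_j=u+y\ \ (j\in\mathcal L).$$
Then $D'_j\le u+y$ for every node, and the ordering gives $D'_j\le D_j$. By the Cauchy–Schwarz inequality, $\sum_aD'_{i_a}=\sum_jx_j^2\ge ku$. Hence $\sum_jD'_j\ge nu+(t-1)y$, and
$$0\le\sum_j(D_j-D'_j)\le\Delta-(t-1)y.$$
It follows that $\Delta\ge(t-1)y\ge0$. Finally,
$$D(\mathcal S)\le|\mathcal S|(u+y)+\Delta-(t-1)y\le|\mathcal S|u+\Delta+(n-t+1)y\le|\mathcal S|u+\eta,$$
as claimed. ∎

By (2), the inequality $\Delta\ge0$ says that $\mathsf C_\infty(\mathcal C,t)\le1-K/n$. This proves the first assertion of Theorem 2.

We need two further consequences. If $|\mathcal S|=K$ and $\mathcal S$ contains an information set, then each row of the corresponding systematic generator matrix has at most $t$ nonzero entries in $\mathcal S$. Lemmas 2 and 3 give
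$$\mathsf H(A\mid A_{\mathcal S},\mathbf X^\star)\lesssim\eta.\tag{4}$$
If instead $|\mathcal S|=K+1$, then $D(\mathcal S^{\mathsf c})\le k-u+\eta$. Since $\mathsf I(\mathbf X^\star;A)\approx k$, this gives
$$u-\eta\lesssim\mathsf I(\mathbf X^\star;A_{\mathcal S}).\tag{5}$$

For each code covered by (1), we will find a set $\mathcal S$ with
$$|\mathcal S|=K+1\qquad\text{and}\qquad\mathsf I(\mathbf X^\star;A_{\mathcal S})\lesssim2k\eta.\tag{6}$$
Together with (5), this yields $u\le(2k+1)\eta$, that is,
$$\Delta\ge\frac{(t-1)u}{(2k+1)n}.$$
Substituting in (2) gives (1). It therefore remains to prove (6).

### C. Emulating a Node

**Definition 4.** A set $\mathcal T$ of nodes *emulates* node $i$ with error $\epsilon$ if there are a test array $(\mathbf y|\mathbf Z)$, with $\mathbf y$ a single column, and a list $R$ of probes of this array at nodes of $\mathcal T$, such that
$$\mathsf H\bigl(\varphi_i(Q_i,\mathbf y)\mid R,\mathbf Z\bigr)\lesssim\epsilon.$$

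Up to this error, an emulated node does not count toward the limit of $t$ nodes in Lemma 1.

**Lemma 4.** Let $|\mathcal T|\le t$, and suppose that $\mathcal T$ emulates each node of a set $\mathcal E$ with error $\epsilon$. If column $b$ of $\mathbf X$ is seen in $A_{\mathcal S}$ only by nodes of $\mathcal T\cup\mathcal E$, then
$$\mathsf I(\mathbf X_b^\star;A_{\mathcal S}\mid\mathbf X_{-b})\lesssim|\mathcal E|\epsilon.$$

*Proof:* We may assume that every $i\in\mathcal E$ lies in $\mathcal S$ and sees column $b$, so that $\mathbf g_i\ne\mathbf 0$. For each such $i$, append new independent columns $\mathbf Z_i$ to $\mathbf X$, and apply Definition 4 to the test array $(\mathbf X\mathbf g_i|\mathbf Z_i)$. This gives a list $R_i$ of probes at nodes of $\mathcal T$ with $\mathsf H(A_i\mid R_i,\mathbf Z_i)\lesssim\epsilon$.

Let $\mathbf Z$ and $R$ collect all the $\mathbf Z_i$ and $R_i$. Conditioning on the independent columns $\mathbf Z$ does not change the quantity to be bounded, so
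$$\mathsf I(\mathbf X_b^\star;A_{\mathcal S}\mid\mathbf X_{-b})\le\mathsf I(\mathbf X_b^\star;A_{\mathcal S\setminus\mathcal E},R\mid\mathbf X_{-b},\mathbf Z)+\sum_{i\in\mathcal E}\mathsf H(A_i\mid R_i,\mathbf Z_i).$$
In the first term on the right, only nodes of $\mathcal T$ see column $b$. That term tends to zero by Lemma 1. ∎

### D. Codes That Are Not MDS

Let $\mathbf c$ be a nonzero codeword of minimum weight, with support $\mathcal J$. Then $t+1\le|\mathcal J|\le n-k$. By minimality, only multiples of $\mathbf c$ vanish on $\mathcal J^{\mathsf c}$, so the columns in $\mathcal J^{\mathsf c}$ have rank $k-1$.

Choose a set $\mathcal B\subset\mathcal J^{\mathsf c}$ of $k-1$ coordinates with independent columns, and one more coordinate $j_0\in\mathcal J^{\mathsf c}\setminus\mathcal B$. Choose also a set $\mathcal T\subset\mathcal J$ of size $t-1$ and distinct nodes $i,i'\in\mathcal J\setminus\mathcal T$. Take a generator matrix whose first row is $\mathbf c$ and whose other rows form an identity matrix on $\mathcal B$.

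The set $\mathcal B\cup\{j_0\}\cup\mathcal T$ has size $K$. It contains an information set because $\mathcal T$ is nonempty. The nodes in $\mathcal B\cup\{j_0\}$ store functions of $\mathbf X_{-1}$, so (4) gives
$$\mathsf H(A_i\mid A_{\mathcal T},\mathbf X_{-1},\mathbf X_1^\star)\lesssim\eta.$$
Only $t$ responses appear here. Lemma 1 gives $\mathsf I(\mathbf X_1^\star;A_i,A_{\mathcal T}\mid\mathbf X_{-1})\approx0$, and hence
$$\mathsf H(A_i\mid A_{\mathcal T},\mathbf X_{-1})\lesssim\eta.$$
Since $c_i\ne0$, the array $(\mathbf X\mathbf g_i|\mathbf X_{-1})$ is an invertible transform of $\mathbf X$. Thus $\mathcal T$ emulates $i$ with error $\eta$. The same holds for $i'$.

Let $\mathcal S=\mathcal B\cup\mathcal T\cup\{i,i'\}$, which has size $K+1$. In $A_{\mathcal S}$, each column of $\mathbf X$ is seen only by $i$, $i'$, the nodes of $\mathcal T$, and at most one node of $\mathcal B$. Apply Lemma 4 with $\mathcal E=\{i,i'\}$ and with $\mathcal T$ enlarged by that node of $\mathcal B$, if there is one. Each column then contributes at most $2\eta$ to (3) in the limit, which proves (6).

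### E. MDS Codes That Are Not GRS Codes

In the remaining case, $k\ge3$ and $n\ge k+t+1$. We first show that the failure of the GRS property can be detected at every set of $t+1$ nodes. The argument is based on the Cauchy matrix description of GRS codes [18].

**Lemma 5.** For every set $\mathcal V$ of $t+1$ coordinates, there is an information set $\mathcal I$ disjoint from $\mathcal V$ with the following property. If $(p_{lj})_{l\in\mathcal I,j\in\mathbb N_n}$ is the generator matrix that is systematic on $\mathcal I$, then $(1/p_{lj})_{l\in\mathcal I,j\in\mathcal V}$ has rank at least $3$.

*Proof:* Consider a normal rational curve through the $k$ unit vectors. Its $l$-th coordinate form has degree $k-1$ and vanishes at the parameters of the other $k-1$ unit vectors. The curve therefore has a parametrization
$$\mathbf a\mapsto\Bigl(\prod_{l'\ne l}\ell_{l'}(\mathbf a)\Bigr)_l\tag{7}$$
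with pairwise nonproportional linear forms $\ell_l$. Conversely, any such forms give a normal rational curve through the unit vectors, as evaluation at their zeros shows.

Away from the unit vectors, (7) is the projective point $(1/\ell_l(\mathbf a))_l$. The rest of the curve is thus the entrywise inverse of a line, and two further points determine that line. Consequently, at most one normal rational curve passes through any $k+2$ columns of an MDS generator matrix.

Suppose that the lemma fails, and let $\mathcal I$ be any $k$-subset of $\mathcal V^{\mathsf c}$. Since $\mathcal C$ is MDS, all entries and all $2\times2$ minors of $(p_{lj})_{l\in\mathcal I,j\in\mathcal V}$ are nonzero. The same then holds for its entrywise inverse, which has rank $2$. Hence $1/p_{lj}=\ell_l(\mathbf a_j)$ for some vectors $\mathbf a_j\in\mathrm{GF}(q)^2$ and pairwise nonproportional linear forms $\ell_l$. By (7), the columns of $\mathbf G$ in $\mathcal I\cup\mathcal V$ lie on a normal rational curve.

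If two choices of $\mathcal I$ differ in one element, their curves share $k+t\ge k+2$ columns and so coincide. Such exchanges connect all $k$-subsets of $\mathcal V^{\mathsf c}$. All $n$ columns therefore lie on one curve, and $\mathcal C$ is a GRS code, a contradiction. ∎

The next lemma is the central step of the proof.

**Lemma 6.** Every set $\mathcal V$ of $t+1$ nodes contains a node $i$ that is emulated by $\mathcal V\setminus\{i\}$ with error $2\eta$.

*Proof:* Take $\mathcal I$ from Lemma 5. Let $\mathbf c_l=(p_{l1},\ldots,p_{ln})$, $l\in\mathcal I$, be the systematic rows, and put $\pi_{lj}=1/p_{lj}$ for $j\in\mathcal V$. After relabeling the nodes, the submatrix of $(\pi_{lj})$ with rows $1,2,3\in\mathcal I$ and columns $i,a,b\in\mathcal V$ is nonsingular. Put $\mathcal T=\mathcal V\setminus\{i\}$.

*a) Two coupled databases.* For $s\in\{1,2\}$, let $\mathcal I_s=\mathcal I\setminus\{s,3\}$, and define
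$$\mathbf e_{s,j}=\mathbf c_3-\frac{p_{3j}}{p_{sj}}\,\mathbf c_s,\qquad j\in\{a,b\}.$$
This codeword equals $1$ at node $3$, and it vanishes at node $j$ and on $\mathcal I_s$. Let $\mathbf G_s$ have rows $\mathbf e_{s,a}$, $\mathbf e_{s,b}$, and $\mathbf c_l$ for $l\in\mathcal I_s$. The MDS property gives $p_{3a}/p_{sa}\ne p_{3b}/p_{sb}$, so $\mathbf G_s$ generates $\mathcal C$.

Let $\mathbf W=(\mathbf U|\mathbf Z)$ be a test array with $k$ columns, where $\mathbf U=(\mathbf u_a|\mathbf u_b)$. Each of the arrays $\mathbf W\mathbf G_1$ and $\mathbf W\mathbf G_2$ is distributed as the stored data. Denote the $j$-th column of $\mathbf W\mathbf G_s$ by $\mathbf y_j^s$, and put $A_j^s=\varphi_j(Q_j,\mathbf y_j^s)$, using the same queries for both values of $s$. The construction has three properties.

- Node $3$ stores $\mathbf u_a+\mathbf u_b$ in both databases, so $A_3^1=A_3^2$.
- In database $s$, the nodes of $\mathcal I_s$ store the columns of $\mathbf Z$.
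- In both databases, node $a$ does not see $\mathbf u_a$, and node $b$ does not see $\mathbf u_b$.

*b) Passing from one database to the other.* The sets $\mathcal I_1\cup\mathcal V$ and $\mathcal I_2\cup\{3\}\cup\mathcal T$ both have size $K$. Applying (4) to the first set in database $1$ and to the second set in database $2$ gives
$$\mathsf H(A_3^1\mid A_{\mathcal V}^1,\mathbf Z,\mathbf U^\star)\lesssim\eta,\qquad\mathsf H(A_i^2\mid A_3^2,A_{\mathcal T}^2,\mathbf Z,\mathbf U^\star)\lesssim\eta.$$
Since $A_3^1=A_3^2$, it follows that
$$\mathsf H(A_i^2\mid A_{\mathcal V}^1,A_{\mathcal T}^2,\mathbf Z,\mathbf U^\star)\lesssim2\eta.$$
Node $3$ no longer appears. In the list $(A_{\mathcal V}^1,A_{\mathcal V}^2)$, the column $\mathbf u_a$ is seen only by $\mathcal V\setminus\{a\}$, and $\mathbf u_b$ only by $\mathcal V\setminus\{b\}$. Both sets have size $t$, so Lemma 1 gives $\mathsf I(\mathbf U^\star;A_{\mathcal V}^1,A_{\mathcal V}^2\mid\mathbf Z)\approx0$. We may therefore remove $\mathbf U^\star$ from the conditioning. As $A_i^1$ is determined by $Q_i$ and $\mathbf y_i^1$, we obtain
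$$\mathsf H(A_i^2\mid A_{\mathcal T}^1,A_{\mathcal T}^2,\mathbf y_i^1,\mathbf Z)\lesssim2\eta.\tag{8}$$

*c) Independence at node $i$.* For $j\in\{a,b\}$, the coefficient of $\mathbf u_j$ in $\mathbf y_i^s$ is
$$p_{3i}-\frac{p_{3j}p_{si}}{p_{sj}}=-p_{si}\,p_{3j}\Bigl(\pi_{sj}-\frac{\pi_{si}\pi_{3j}}{\pi_{3i}}\Bigr).$$
Up to nonzero row and column factors, these four coefficients form the Schur complement of $\pi_{3i}$ in the chosen nonsingular $3\times3$ matrix. Their determinant is therefore nonzero, and $(\mathbf y_i^2|\mathbf y_i^1|\mathbf Z)$ is an invertible transform of $\mathbf W$. For this test array, (8) is the condition in Definition 4, with $R=(A_{\mathcal T}^1,A_{\mathcal T}^2)$. ∎

Now let $\mathcal S$ be any set of $K+1=k+t$ nodes, and choose a generator matrix that is systematic on $k$ of them. Each row has exactly $t+1$ nonzero entries in $\mathcal S$. By Lemma 6, one of these nodes is emulated by the other $t$ with error $2\eta$. Lemma 4 gives $\mathsf I(\mathbf X_b^\star;A_{\mathcal S}\mid\mathbf X_{-b})\lesssim2\eta$ for every column $b$, and (3) gives (6). This completes the proof of Theorem 2.

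## V. Proof of Theorem 3

For the converse, we may assume that the capacity is positive and use the setting of Section IV-A. Any $r$ symbols of a group determine the whole group. Any $L$ groups contain $Ln_{\mathsf c}\ge n-d_{\mathsf{min}}+1$ symbols, and so determine the codeword. Hence $r$ coordinates from each of any $L$ groups form an information set. Each row of the corresponding systematic generator matrix vanishes on all but one of these $L$ groups.

Put $\tau=\min\{t,\delta\}-1$. Let $\mathcal S$ consist of $r+\tau$ coordinates from each of $L$ groups and $t-1-\tau$ further coordinates. Then $|\mathcal S|=K'$. Choose an information set as above inside $\mathcal S$, using these $L$ groups. Each systematic row has at most $1+\tau+(t-1-\tau)=t$ nonzero entries in $\mathcal S$, so Lemma 2 gives $D(\mathcal S^{\mathsf c})\ge k$.

The family of all such sets $\mathcal S$ is invariant under the permutations that preserve the partition into groups, and these permutations act transitively on the nodes. Averaging over the family gives $(1-K'/n)D(\mathbb N_n)\ge k$. By (2), this is the claimed bound.

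For achievability, let $\mathcal C$ be a Tamo–Barg code. The information sets described above show that every code in Definition 3 is balanced. Let $\bar{\mathcal C}$ consist of the evaluations of the polynomials of degree less than $t$.

If $t\ge\delta$, all products have degree at most $(L-1)n_{\mathsf c}+r+t-2=K'-1$. We take $\tilde{\mathcal C}$ to be the Reed–Solomon code of dimension $K'$.

If $t<\delta$, all products lie in the span of $x^ag(x)^b$ with $a<r+t-1$ and $b<L$. We take $\tilde{\mathcal C}$ to be the corresponding Tamo–Barg code, which has locality parameters $(r+t-1,\delta-t+1)$ and dimension $L(r+t-1)=K'$.

In both cases $\tilde{\mathcal C}$ is balanced, and Theorem 1 gives the rate $1-K'/n$. This completes the proof.

## VI. Conclusion

We classified the scalar linear storage codes that achieve the asymptotic PIR capacity with $t\ge2$ colluding nodes, over all single-round protocols. They are the GRS codes for $t<n-k$ and the MDS codes for $t=n-k$. Repair locality, which can be had at no cost in rate without collusion, therefore has a cost as soon as two nodes collude. We determined this cost for Tamo–Barg codes with $r\mid k$. The classification for array codes and nonlinear storage codes, and the exact capacity of MDS codes that are not GRS codes, are not settled here.
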